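\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\e}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Compressive Sensing Local Clustering on Geometric Graphs:\\ A Free Boundary Limit from a Single Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressive sensing methods extract a cluster by seeking a sparse vector that equals one on the seeds and is nearly annihilated by the graph Laplacian. They are used on nearest-neighbor graphs with very few labels, where the restricted isometry property behind their analysis fails. We find the continuum limit of the underlying sparse least squares problem. The data are drawn from a smooth positive density on a closed manifold of dimension $d\ge2$, and the degrees grow faster than $\log n$. With one seed, the optimal support converges along subsequences to a solution of a fourth order free boundary problem. This holds even for $d\ge4$, where all non-seed entries of the optimal vector tend to zero. For uniform data on a sphere, the limit is the cap centered at the seed. For clustered data, we bound the missed part of the seed's cluster linearly in a measure of its leakage. For well separated clusters of comparable mass, an overlap test then decides co-membership of interior points without labels. The results hold for exact minimizers and for a polynomial time search.
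\end{abstract}

\section{Introduction}

Learning on a graph from a handful of labels is hard for a well understood reason. Laplace learning \cite{ZGL} can fit each label with a spike at almost no cost, so its solution flattens as the sample grows \cite{NSZ}. The $p$-Laplacian \cite{ST} and powers of the Laplacian \cite{ZB,DSST,WT} can prevent this, but the exponent must grow with the dimension $d$ of the data. The squared residual $|L\bx|^2$, in particular, degenerates for $d\ge4$. Poisson learning \cite{CCTS} avoids the difficulty by replacing label constraints with sources.

Local clustering asks only for the cluster around given seeds. Lai and Mckenzie \cite{LM}, followed by \cite{LS,SLL}, treated this as sparse recovery. For the random walk Laplacian $L=I-D^{-1}A$, a seed set $\Gamma$ and an estimated cluster size $s$, the basic problem is
\begin{equation}\label{eq:cs}
\min\big\{|L\bx|^2:\ \bx=1\text{ on }\Gamma,\ \|\bx\|_0\le s\big\},
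\end{equation}
where $|\cdot|$ is the Euclidean norm. Shen and Kang \cite{SK} built semi-supervised and unsupervised methods on this idea by comparing the clusters extracted from different seeds. On nearest-neighbor graphs with one label per class, they report higher accuracy than methods based on Laplace and Poisson learning.

The available theory does not reach those experiments. It needs a restricted isometry property for $L$, which geometric graphs lack. The guarantees in \cite{SLL,SK} also assume that a preliminary step has pinned at least a tenth of the cluster. Moreover, the objective in (\ref{eq:cs}) is one that is known to degenerate. So it is not clear that (\ref{eq:cs}) with one seed says anything about the data distribution.

We show that it does. The values of the minimizer collapse in high dimension, but its \emph{support} has a nontrivial limit. Our setting is a smooth positive density on a closed manifold of dimension $d\ge2$, with degrees growing faster than $\log n$. The contributions are the following.
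\begin{enumerate}
\item With one seed, the optimal supports converge along subsequences to solutions of a fourth order free boundary problem. The same holds for any fixed number of seeds when $d\ge4$ (Theorem~\ref{thm:limit}). A polynomial time search satisfies the same conclusions (Proposition~\ref{prop:alg}).
\item For one seed and uniform data on a sphere, the limit problem has exactly one solution, the cap centered at the seed (Theorem~\ref{thm:cap}).
\item The missed part of a cluster is bounded linearly in its leakage. On nearest-neighbor graphs the constant depends only on the distribution inside the cluster (Theorem~\ref{thm:rec}). For well separated clusters of comparable mass, the majority overlap test of \cite{SK}, applied to supports, is then correct on interior points (Theorem~\ref{thm:uns}).
\end{enumerate}

Our approach follows the variational limits of Garc\'ia Trillos and Slep\v cev \cite{GS}. Limits of higher order graph problems without a sparsity constraint appear in \cite{DSST,WT,SB}. Bungert et al.\ \cite{BCMHY} prove convergence of Poisson learning, with rates, on denser graphs. Green et al.\ \cite{GBT} prove that personalized PageRank recovers density clusters. We know of no earlier continuum limit for (\ref{eq:cs}). Fourth order free boundary problems are studied in \cite{DKV}, and subtracting the self-energy of a point source is a classical device \cite{Fl}.

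Two obstacles are specific to (\ref{eq:cs}). For $d\ge4$, the leading term of the objective does not see the shape of the support, so we must identify the next term. Also, near the connectivity threshold the graph Laplacian is not pointwise consistent, so smooth cutoffs do not give sparse vectors with small enough residual. We replace them by an extension estimate proved by duality (Lemma~\ref{lem:ext}).

Section~\ref{sec:pre} gives the model. Sections~\ref{sec:ss} and~\ref{sec:us} state the results with and without seeds, and Section~\ref{sec:con} discusses their limitations. The proofs are in Appendix~\ref{sec:app}.

\section{Preliminaries and Model Assumptions}\label{sec:pre}

The graph has vertex set $V_n$, symmetric weight matrix $A$ and diagonal degree matrix $D$.

\begin{assumption}\label{as:data}
$M$ is a smooth compact connected submanifold of a Euclidean space, without boundary, of dimension $d\ge2$. The set $V_n$ consists of $n$ independent samples from a probability measure $\mu=\rho\,dx$ on $M$, where $\rho$ is smooth and positive.
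\end{assumption}

\begin{assumption}\label{as:graph}
The length scale $\e=\e_n$ satisfies $\e\to0$ and $n\e^d/\log n\to\infty$. There are a smooth function $h>0$ on $M$ and a nonincreasing $\eta:[0,\infty)\to[0,1]$, with $\eta(1/2)>0$ and $\eta=0$ on $(1,\infty)$, such that almost surely, for some $\delta_n\to0$ and all distinct $x,y\in V_n$,
\[
\eta\big((1+\delta_n)t_{xy}\big)\le A_{xy}\le\eta\big((1-\delta_n)t_{xy}\big),
\qquad t_{xy}=\frac{|x-y|}{\e\sqrt{h(x)h(y)}}.
\]
The diagonal entries of $A$ lie in $[0,1]$.
\end{assumption}

\begin{assumption}\label{as:seed}
The budget satisfies $s_n/n\to m\in(0,1)$. The seed set $\Gamma_n\subset V_n$ has a fixed number $\ell$ of points, which converge to $\ell$ distinct points forming a set $Z$. Either $\ell=1$ or $n\e^4\to\infty$.
\end{assumption}

The degrees are of order $n\e^d$, and these graphs become connected at degrees of order $\log n$. For $d\ge4$, the condition $n\e^4\to\infty$ is automatic.

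Taking $h=1$ gives $\e$-neighborhood graphs. Symmetrized $K$-nearest-neighbor graphs with $\log n\ll K\ll n$ are also covered, with $\e=(K/n)^{1/d}$ and $h\propto\rho^{-1/d}$, because the neighbor radii concentrate uniformly. This includes the self-tuned Gaussian weights of \cite{SK}, symmetrized by maximum or average, when the tuning rank is a fixed fraction of $K$.

A Lipschitz bump $\bx$ of small fixed support has $|L\bx|=O(\e)|\bx|$. Hence the restricted isometry constant of $L$ of order $s_n$ is at least $1-O(\e^2)$.

The continuum counterparts of the degree, the Laplacian and the Dirichlet energy are
\[
q=\rho h^d\int_{\mathbb R^d}\eta(|\xi|)\,d\xi,\qquad
\cL u=-\frac{\dv(a\nabla u)}{q\rho},\qquad
\cD(u)=\int a|\nabla u|^2dx,
\]
where $a=\frac12\rho^2h^{d+2}\int\eta(|\xi|)\xi_1^2\,d\xi$. We write $\|u\|_r$ for the $L^r(\mu)$ norm and $\bar u=\int u\,d\mu$.

To compare the graph with $M$ we use cells, as in \cite{CG}. Choose $r_n=o(\e)$ with $nr_n^d/\log n\to\infty$, and take the Voronoi regions of a maximal $r_n$-separated set. By the Chernoff bound and Borel--Cantelli, almost surely every region $R$ contains $(1+o(1))n\mu(R)$ samples, uniformly. Split each region into cells of equal $\mu$-measure, one for each of its samples. We identify a vertex with its cell, so that vertex sets become subsets of $M$ and graph functions become step functions.

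All results hold on the probability one event where this construction and Assumption~\ref{as:graph} are valid. They hold there for all seed sequences at once, and along any subsequence of $n$.

\section{Semi-supervised Local Clustering}\label{sec:ss}

For $\Gamma_n\subset S\subsetneq V_n$, let
\[
E_n(S)=\min\{|L\bx|^2:\ \bx=1\text{ on }\Gamma_n,\ \supp\bx\subset S\}.
\]
This is an ordinary least squares problem, and (\ref{eq:cs}) minimizes $E_n(S)$ over $|S|\le s_n$. We need less than exact optimality.

\begin{definition}
Sets $S_n\supset\Gamma_n$ with $|S_n|\le s_n$ are \emph{competitive} if, for every closed neighborhood $F$ of $Z$ with $\mu(F)<m$, we have $E_n(S_n)\le E_n(F\cap V_n)$ for all large $n$.
\end{definition}

\begin{algorithm}[h]
\caption{Support extraction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE weight matrix $A$, seeds $\Gamma_n$, budget $s_n$
\STATE Choose $\lfloor\log_2n\rfloor$ landmarks, each farthest in hop distance from the previous ones.
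\STATE Group the vertices by their nearest landmark.
\STATE Compute $E_n(S)$ for every union $S$ of groups with $\Gamma_n\subset S$ and $|S|\le s_n$.
\RETURN a set $S$ with the smallest value.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Under Assumptions~\ref{as:data}--\ref{as:seed}, the supports of exact minimizers of (\ref{eq:cs}) are competitive. So are the outputs of Algorithm~\ref{alg}, which solves at most $n$ least squares problems.
\end{proposition}

We now define the limit problem. Let $\nu$ be the uniform probability measure on $Z$, and define $p,g,G$ by
\begin{equation}\label{eq:pot}
-\dv(a\nabla p)=\nu-\rho,\quad \int pq^2d\mu=0,\qquad g=qp,\qquad \cL G=g,\quad \bar G=0.
\end{equation}
The first equation is a Poisson equation with point sources, as in Poisson learning. All three functions are smooth off $Z$, and $G\in W^{2,d/(d-1)}(M)$. For $d\ge4$, however, $g\notin L^2$ and $G\notin H^2$. The limit problem is
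\begin{equation}\label{eq:P}
\text{minimize}\quad J(w)=\|\cL w\|_2^2+2\bar w\quad\text{over } w\in H^2(M)\text{ with }\mu(\{w\ne G\})\le m.
\end{equation}
For a minimizer $w$, we call $\Omega=\{w\ne G\}$ an \emph{optimal shape}. Shapes are defined up to null sets.

With $v=G-w$, one has formally $J=\|g\|_2^2+\|\cL v\|_2^2-2\int v\,d\nu$. So $\Omega$ is the clamped plate of mass $m$ that bends most under point loads at the seeds. For $d\ge4$ the deflection is infinite, and (\ref{eq:P}) compares its finite parts.

\begin{theorem}\label{thm:limit}
Suppose Assumptions~\ref{as:data}--\ref{as:seed} hold. Let $S_n$ be competitive, and let $\bx_n$ attain $E_n(S_n)$.
\begin{enumerate}
\item[(i)] Problem (\ref{eq:P}) has a minimizer, and every optimal shape has mass exactly $m$.
\item[(ii)] Every subsequence has a further subsequence along which, for some minimizer $w$ with shape $\Omega$,
\[
\mu(S_n\triangle\Omega)\to0,\qquad \mu(\supp\bx_n\triangle\Omega)\to0,\qquad
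\frac{n\e^4}{E_n(S_n)}\,\bx_n\to G-w\ \text{ in }L^1.
\]
\item[(iii)] If $n\e^4\to\infty$, and in particular if $d\ge4$, then $E_n(S_n)\to\ell$ and $\max_{y\notin\Gamma_n}|\bx_n(y)|\to0$.
\end{enumerate}
\end{theorem}

For $d\ge4$, part (iii) says that thresholding $\bx_n$ at a fixed positive level eventually returns only the seeds. The cluster should be read from the support. For one seed, the limit problem does not depend on how fast $\e$ tends to zero.

On homogeneous data the limit is explicit.

\begin{theorem}\label{thm:cap}
In the setting of Theorem~\ref{thm:limit}, let $M$ be a round sphere, let $\rho$ and $h$ be constant, and let $Z=\{z\}$. The cap $B$ of mass $m$ centered at $z$ is the only optimal shape. Consequently $\mu(S_n\triangle B)\to0$ along the whole sequence.
\end{theorem}

We turn to clustered data. Let $C\subset M$ be a connected open set with Lipschitz boundary and $\mu(C)<m$. Define its \emph{leakage} $\phi$ and the \emph{degree imbalance} $\kappa$ by
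\[
\phi(C,m)=\inf\Big\{\frac{\cD(\chi)}{(m-\bar\chi)^2}:\ \chi\ge0\text{ Lipschitz},\ \chi=1\text{ on }C,\ \bar\chi<m\Big\},
\qquad \kappa=\|q\|_2\,\|1/q\|_2.
\]

\begin{theorem}\label{thm:rec}
In the setting of Theorem~\ref{thm:limit}, suppose $Z$ lies in a compact set $F\subset C$. There is a constant $c_0$, depending only on $C$, $F$, $\eta$ and the restrictions of $\rho$ and $h$ to $C$, such that every optimal shape satisfies $\mu(C\setminus\Omega)\le c_0\kappa\,\phi(C,m)$. Hence
\[
\limsup_{n\to\infty}\frac{|S_n\triangle(C\cap V_n)|}{n}\le m-\mu(C)+2c_0\kappa\,\phi(C,m).
\]
\end{theorem}

The term $m-\mu(C)$ is the excess in the budget. On nearest-neighbor graphs, $\kappa=1$ and $a\propto\rho^{1-2/d}$. Suppose there that $d\ge3$, that a fixed $\chi$ varies only in a valley where $\rho\le\tau$, and that $m-\bar\chi$ is bounded below. Then the missed mass is $O(\tau^{1-2/d})$, however many clusters or outliers lie beyond the valley.

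\section{Unsupervised Local Clustering}\label{sec:us}

Without labels, every vertex can serve as a seed. We use the majority overlap test of \cite{SK} as follows.
\begin{enumerate}
\item For each vertex $z$, let $S_n(z)$ be the output of Algorithm~\ref{alg}, or the support of an exact minimizer of (\ref{eq:cs}), with the single seed $z$.
\item Declare $z$ and $z'$ co-members if $|S_n(z)\cap S_n(z')|>s_n/2$.
\end{enumerate}
The procedure needs the budget but not the number of clusters.

\begin{theorem}\label{thm:uns}
Suppose Assumptions~\ref{as:data} and~\ref{as:graph} hold and $s_n/n\to m\in(0,1)$. Let $C_1,\dots,C_k$ be disjoint connected open sets with Lipschitz boundaries and $\mu(C_j)<m$. Let $F_j\subset C_j$ be compact, and let $c_j$ be the constant of Theorem~\ref{thm:rec} for $(C_j,F_j)$. Assume that
\[
m-\mu(C_j)+c_j\kappa\,\phi(C_j,m)<m/4\qquad(1\le j\le k).
\]
Then almost surely, for all large $n$, any two vertices $z\in F_i$ and $z'\in F_j$ are declared co-members if and only if $i=j$.
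\end{theorem}

\section{Conclusion and Discussion}\label{sec:con}

{\bf Conclusion.} In our model, a sparsity constraint makes Laplacian least squares informative from one label in every dimension $d\ge2$, with no increase in the order of the operator. For $d\ge4$ the information survives in the support although the values collapse.

{\bf Limitations.} We analyze problem (\ref{eq:cs}) with only the seeds pinned. We do not analyze Subspace Pursuit or the diffusion step that precedes it in \cite{SK}. Algorithm~\ref{alg} shows that the limit is attainable in polynomial time, and we make no claim about its practical performance. We prove no rates, and uniqueness of the shape only on the sphere. Fixed degrees and manifolds with boundary are not covered. Neither is the case of several seeds with $d\le3$ and $n\e^4$ bounded.

\appendix
\section{Lemmas and deferred proofs}\label{sec:app}

Throughout, $n$ is large and $\lesssim$ hides constants independent of $n$. Let $\mu_n=\rho_n\,dx$ be $\mu$ rescaled on each cell to have mass $1/n$. Then $\rho_n\to\rho$ uniformly. Norms and means of graph functions are taken in $\mu_n$, and their $L^r(O)$ norms run over the vertices in $O$. A smooth function is evaluated at the vertices when it is used as a graph function.

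Extend $A$ to a step function $A(x,y)$ on $M\times M$. Cells have diameter $o(\e)$ and $\eta$ is monotone, so
\begin{equation}\label{eq:ker}
\sup_x\ \e^{-d}\int|A(x,y)-\eta(t_{xy})|\,dy\to0.
\end{equation}
Hence $q_n(x)=\e^{-d}\int A(x,y)\,d\mu_n(y)$ tends to $q$ uniformly. Put $P=D^{-1}A$, $\cL_n=\e^{-2}L$ and $\langle u,v\rangle=\int uvq_n\,d\mu_n$. The operator $\cL_n$ is self-adjoint for this product, and
\[
\cD_n(u,v):=\langle\cL_nu,v\rangle=\frac1{2\e^{d+2}}\iint A(x,y)\,(u(x)-u(y))(v(x)-v(y))\,d\mu_nd\mu_n.
\]
We write $\cD_n(u)=\cD_n(u,u)$. Note that $|Lu|^2=n\e^4\|\cL_nu\|_2^2$.

\begin{lemma}\label{lem:basic}
(a) For all graph functions $u$ and $0<r\le1$,
\[
\|u-\bar u\|_2\lesssim\cD_n(u)^{1/2},\qquad
\|u\|_2\lesssim(r+\e)\cD_n(u)^{1/2}+r^{-d/2}\|u\|_1.
\]
(b) If $\|u_n\|_2$ and $\cD_n(u_n)$ are bounded, then a subsequence converges in $L^2$ to some $u$. Along it, $\cD_n(u_n,\varphi)\to\int uq\,\cL\varphi\,d\mu$ for all smooth $\varphi$.

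\noindent(c) If $\bar u_n$ and $\|\cL_nu_n\|_2$ are bounded, then along a subsequence $u_n\to u\in H^2$ in $L^2$ and $\cL_nu_n\rightharpoonup\cL u$ weakly in $L^2$. Conversely, for every $u\in H^2$ there are graph functions with $u_n\to u$ and $\cL_nu_n\to\cL u$ strongly in $L^2$.
\end{lemma}

For open $O\subset M$, write $[u]_O=\|u\|_{L^1(O)}+\|\cL_nu\|_{L^2(O)}$.

\begin{lemma}[Interior estimate]\label{lem:int}
For fixed $\chi\in C_c^\infty(O)$, every graph function satisfies $\|\chi u\|_2+\cD_n(\chi u)^{1/2}\lesssim[u]_O$.
\end{lemma}

\begin{lemma}[Extension]\label{lem:ext}
Fix a compact set $F\subset O$. For every graph function $f$ there is a graph function $e$ with $e=f$ on $F\cap V_n$ and $\|e\|_2+\|\cL_ne\|_2\lesssim[f]_O$.
\end{lemma}

The graph is connected by Lemma~\ref{lem:basic}(a). So for each vertex $z$ we can define
\[
q_n\cL_np_{n,z}=n\one_z-1,\quad\int p_{n,z}q_n^2\,d\mu_n=0,\qquad
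g_{n,z}=q_np_{n,z},\qquad \cL_nG_{n,z}=g_{n,z},\quad\bar G_{n,z}=0.
\]
By self-adjointness, every graph function satisfies
\begin{equation}\label{eq:rep}
u(z)-\bar u=\int g_{n,z}\,\cL_nu\,d\mu_n.
\end{equation}
Let $p_z,g_z,G_z$ be given by (\ref{eq:pot}) with $\nu=\delta_z$.

\begin{lemma}[Potentials]\label{lem:green}
(a) If $n\e^4\to\infty$, then $\max_z\|g_{n,z}-n\e^2\one_z\|_2^2=o(n\e^4)$.

\noindent(b) If $z_n\to z$, then $g_{n,z_n}\to g_z$ in $L^1$ and in $L^2_{\rm loc}(M\setminus\{z\})$, and $G_{n,z_n}\to G_z$ in $L^1$.
\end{lemma}

\begin{lemma}[Density]\label{lem:dense}
Every $w$ admissible for (\ref{eq:P}) is an $H^2$ limit of functions $w_j$, each equal to $G$ near a compact set $F_j\subset M\setminus Z$ with $\mu(F_j)>1-m$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) Let $Q(r)=\iint_{\dist(x,y)\le r}|u(x)-u(y)|^2dxdy$. Averaging the triangle inequality over the ball of radius $r/4$ about a midpoint of $x$ and $y$ gives $Q(3r/2)\lesssim Q(r)$. For a small constant $c$, we have $A(x,y)\ge\eta(1/2)$ when $\dist(x,y)\le c\e$, unless $x$ and $y$ share a cell. Hence, for each fixed $R$,
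\begin{equation}\label{eq:range}
Q(R\e)\lesssim\e^{d+2}\cD_n(u).
\end{equation}
Let $\tilde u(x)=\int\theta(x,y)u(y)\,dy$, where $\theta\ge0$ is smooth and supported in $\dist(x,y)\le\e$, with $\int\theta\,dy=1$ and $\theta+\e|\nabla_x\theta|\lesssim\e^{-d}$. Since $\int\nabla_x\theta\,dy=0$, Cauchy--Schwarz and (\ref{eq:range}) give
\begin{equation}\label{eq:smooth}
\|\nabla\tilde u\|_2+\e^{-1}\|u-\tilde u\|_2\lesssim\cD_n(u)^{1/2}.
\end{equation}
Also $\|\tilde u\|_1\lesssim\|u\|_1$. Now apply to $\tilde u$ the Poincar\'e inequality and the Nash inequality $\|f\|_2\lesssim r\|\nabla f\|_2+r^{-d/2}\|f\|_1$ on $M$.

(b) Compactness follows from (\ref{eq:smooth}) and Rellich's theorem. Fix $\tau>0$. Choose a smooth $\hat\eta$ with values in $[0,1]$, constant near $0$ and supported in $[0,2]$, such that $\|\hat\eta(|\cdot|)-\eta(|\cdot|)\|_{L^2(\mathbb R^d)}\le\tau$. In $\cD_n(u_n,\varphi)$, replace $A$ by $\hat\eta(t_{xy})$, $\mu_n$ by $\mu$, and the step function of $\varphi$ by $\varphi$. The last replacement changes $\varphi$ by $o(\e)$. By (\ref{eq:ker}), (\ref{eq:range}) and Cauchy--Schwarz, the total error is $O(\tau)+o(1)$. By symmetry, the new expression is
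\[
\int u_n(x)\Big[\e^{-d-2}\int\hat\eta(t_{xy})\rho(x)\rho(y)\big(\varphi(x)-\varphi(y)\big)\,dy\Big]dx.
\]
Put $y=\exp_x(\e\xi)$. Replacing the volume element and $|x-y|$ by their flat versions causes relative errors $O(\e^2)$. Up to $O(\e^2)$, the weight equals $\rho^2\hat\eta(|\xi|/h)$ with $\rho$ and $h$ evaluated at the midpoint. Expand in $\e$. The terms odd in $\xi$ cancel, and the bracket tends uniformly to $-\dv(\hat a\nabla\varphi)$, where $\hat a$ is $a$ with $\hat\eta$ in place of $\eta$. Let $n\to\infty$ and then $\tau\to0$.

(c) By (a), $\cD_n(u_n)=\langle\cL_nu_n,u_n-\bar u_n\rangle\lesssim\|\cL_nu_n\|_2\cD_n(u_n)^{1/2}$. So (b) applies, and every weak limit of $\cL_nu_n$ equals $\cL u$ as a distribution. Elliptic regularity gives $u\in H^2$.

Conversely, let $f_n$ be the cell averages of $\cL u$, shifted by a constant so that $\langle f_n,1\rangle=0$. Then $f_n\to\cL u$ in $L^2$. Solve $\cL_nu_n=f_n$ with $\bar u_n=\bar u$. By the first part, $u_n\to u$. \qed

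\subsection{Proof of Lemma~\ref{lem:int}}

Normalize $[u]_O\le1$. Expanding the square gives, for any $\zeta$,
\begin{equation}\label{eq:ims}
\cD_n(\zeta u)=\langle\cL_nu,\zeta^2u\rangle+\frac1{2\e^{d+2}}\iint A(x,y)\,u(x)u(y)(\zeta(x)-\zeta(y))^2d\mu_nd\mu_n.
\end{equation}
Let $O_t$ be the $t$-neighborhood of $\supp\chi$. Fix $t_0\le1$ with $O_{4t_0}\subset O$, and put $N(t)=\|u\|_{L^2(O_t)}$.

Let $\theta$ be a small constant, and suppose $\theta\delta\ge\e$ and $t+\delta\le3t_0$. Take $\zeta$ equal to $1$ on $O_t$ and $0$ off $O_{t+\delta/2}$, with Lipschitz constant $2/\delta$. Edges are shorter than $\delta/2$, so (\ref{eq:ims}) gives $\cD_n(\zeta u)^{1/2}\lesssim1+N(t+\delta)/\delta$. Lemma~\ref{lem:basic}(a) with $r=\theta\delta$ then yields
\[
N(t)\le c\,\theta N(t+\delta)+c\,(\theta\delta)^{-d/2},
\]
with $c$ independent of $\theta$. Fix $\theta$ with $c\theta\le2^{-d}$. Start at $t=t_0$ and iterate with $\delta_j=2^{-j}t_0$, $j=0,1,\dots$, as long as $\theta\delta_j\ge\e$. This gives
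\[
N(t_0)\lesssim\sum_{j\ge0}2^{-dj/2}+\e^dN(3t_0).
\]
The identity $u=Pu+\e^2\cL_nu$ shows that $N(3t_0)\lesssim\e^{-d}$. Hence $N(t_0)\lesssim1$, and (\ref{eq:ims}) with $\zeta=\chi$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:ext}}

Let $T=I+\cL_n$ and $Y=\{v:Tv=0\text{ off }F\}$. Let $\Pi$ be the orthogonal projection onto $Y$ for $\langle\cdot,\cdot\rangle$, and set $e=T^{-1}\Pi Tf$. If $\psi$ is supported in $F$, then $T^{-1}\psi\in Y$, so
\[
\langle e,\psi\rangle=\langle Tf,T^{-1}\psi\rangle=\langle f,\psi\rangle.
\]
Thus $e=f$ on $F$. Since $\cL_n\ge0$, we have $\|e\|_2+\|\cL_ne\|_2\lesssim\|\Pi Tf\|_2$. It remains to show that $\langle f,Tv\rangle\lesssim[f]_O$ for unit vectors $v\in Y$.

Take $\chi\in C_c^\infty(O)$ equal to $1$ near $F$. Since $Tv$ is supported in $F$,
\[
\langle f,Tv\rangle=\langle\chi f,Tv\rangle=\langle Tf,\chi v\rangle+\cD_n(\chi f,v)-\cD_n(f,\chi v).
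\]
The first term is $\lesssim[f]_O$ by Lemma~\ref{lem:int}. The difference of the other two is
\[
\frac1{2\e^{d+2}}\iint A(x,y)\,(\chi(x)-\chi(y))\Big[f(x)(v(x)-v(y))-v(x)(f(x)-f(y))\Big]d\mu_nd\mu_n.
\]
Take $\zeta\in C_c^\infty(O\setminus F)$ equal to $1$ near $\supp\nabla\chi$. Replacing $f,v$ by $\zeta f,\zeta v$ does not change this integral. So it is
\[
\lesssim\|\zeta f\|_2\,\cD_n(\zeta v)^{1/2}+\|\zeta v\|_2\,\cD_n(\zeta f)^{1/2}\lesssim[f]_O\,[v]_{O\setminus F},
\]
again by Lemma~\ref{lem:int}. Finally, $\cL_nv=-v$ off $F$, so $[v]_{O\setminus F}\lesssim1$. \qed

\subsection{Proof of Lemma~\ref{lem:green}}

\emph{Uniform bounds.} Write $p_n=p_{n,z}$, $f_0=(n\one_z-1)/q_n$ and $f=Pf_0$. Then
\begin{equation}\label{eq:spike}
p_n=\e^2f_0+Pp_n,\qquad \cL_nPp_n=f,
\end{equation}
where $\|f\|_1\lesssim1$, $\|f\|_\infty\lesssim\e^{-d}$ and $\langle f,1\rangle=0$.

We use Nash's argument \cite{Na}. Put $f(t)=e^{-t\cL_n}f$ and $y(t)=\langle f(t),f(t)\rangle$. Then $\|f(t)\|_1\lesssim1$, $y(0)\lesssim\e^{-d}$ and $y'=-2\cD_n(f(t))$. While $y$ exceeds a suitable constant, Lemma~\ref{lem:basic}(a) with $r$ a large multiple of $y^{-1/d}$ gives $-y'\gtrsim y^{1+2/d}$. The Poincar\'e inequality gives $-y'\gtrsim y$ at all times. Therefore
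\[
y(t)\lesssim(t+\e^2)^{-d/2}e^{-ct}.
\]
Let $\sigma=d/(d-1)\le2$. Interpolation between $L^1$ and $L^2$ gives $\|f(t)\|_\sigma\lesssim t^{-1/2}e^{-ct/d}$. Now $Pp_n$ equals $\int_0^\infty f(t)\,dt$ plus a constant, and this constant is bounded because $\int p_nq_n^2d\mu_n=0$. So, uniformly in $z$,
\begin{equation}\label{eq:pb}
\|p_n\|_1+\|Pp_n\|_\sigma\lesssim1,\qquad
\|Pp_n\|_2^2\lesssim1+\int_0^\infty t\,y(t/2)\,dt\lesssim
\begin{cases}1,&d\le3,\\ \log(1/\e),&d=4,\\ \e^{4-d},&d\ge5.\end{cases}
\end{equation}
If $n\e^4\to\infty$, each of these bounds is $o(n\e^4)$ by Assumption~\ref{as:graph}. Multiplying (\ref{eq:spike}) by $q_n$ proves (a).

\emph{Convergence of $g_{n,z_n}$.} Now let $p_n=p_{n,z_n}$. Away from $z$, the function $\cL_np_n=-1/q_n$ is bounded. By Lemmas~\ref{lem:int} and~\ref{lem:basic}(b), a subsequence converges in $L^2_{\rm loc}(M\setminus\{z\})$ to some $p'$. By (\ref{eq:spike}) and (\ref{eq:pb}), it also converges in $L^1$, and $p'\in L^\sigma$.

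Let $\varphi$ be smooth and constant near $z$. Take a smooth $\chi$ that vanishes near $z$ and equals $1$ near $\supp\nabla\varphi$. Then $\varphi(z_n)-\int\varphi\,d\mu_n=\cD_n(p_n,\varphi)=\cD_n(\chi p_n,\varphi)$, and Lemma~\ref{lem:basic}(b) gives
\begin{equation}\label{eq:weak}
\varphi(z)-\bar\varphi=\int p'q\,\cL\varphi\,d\mu.
\end{equation}
For general smooth $\varphi$, apply this to $\varphi_r=\varphi-\chi_r(\varphi-\varphi(z))$, where $\chi_r$ is a standard cutoff in $B(z,r)$. We have $|\cL(\varphi-\varphi_r)|\lesssim r^{-1}\one_{B(z,r)}$. By H\"older's inequality the error on the right is $\lesssim\|p'\|_{L^\sigma(B(z,r))}$, which tends to $0$ with $r$. Thus (\ref{eq:weak}) holds for all smooth $\varphi$. Together with $\int p'q^2d\mu=0$, this gives $p'=p_z$. So the whole sequence converges, and so does $g_{n,z_n}=q_np_n$.

\emph{Convergence of $G_{n,z_n}$.} Every graph function $u$ differs by a constant from $\int p_{n,y}\,q_n(y)\cL_nu(y)\,d\mu_n(y)$. So (\ref{eq:pb}) gives $\|u-\bar u\|_1\lesssim\|\cL_nu\|_1$. Choose a smooth $\varphi$ with $\|\varphi-G_z\|_1+\|\cL\varphi-g_z\|_1\le\tau$, and approximate it by $\varphi_n$ as in Lemma~\ref{lem:basic}(c). The inequality for $u=G_{n,z_n}-\varphi_n$ gives $\limsup\|G_{n,z_n}-G_z\|_1\lesssim\tau$. Let $\tau\to0$. \qed

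\subsection{Proof of Lemma~\ref{lem:dense}}

Let $v=G-w\in H^2_{\rm loc}(M\setminus Z)$ and $\Omega=\{v\ne0\}$. We first reduce to the case $\mu(\Omega)<m$. If $\mu(\Omega)=m$, then $\one_\Omega$ is not constant on the connected set $M\setminus Z$. So some smooth vector field $X$, compactly supported in $M\setminus Z$, has $\int_\Omega\dv(\rho X)\,dx<0$. Its flow satisfies $\mu(\Phi_t\Omega)<m$ for small $t>0$, and $v\circ\Phi_{-t}-v\to0$ in $H^2$.

Now let $\mu(\Omega)<m$. By the Lebesgue density theorem and Egorov's theorem, there is a compact $F\subset\{v=0\}\setminus Z$ with $\mu(F)>1-m$ such that $\{v=0\}$ fills at least half of every sufficiently small ball centered in $F$. Both $\nabla v$ and $\nabla^2v$ vanish almost everywhere on $\{v=0\}$. On such a ball $B$ of radius $3r$, the Poincar\'e inequality for $v$ and for $|\nabla v|$ gives
\[
r^{-4}\int_Bv^2+r^{-2}\int_B|\nabla v|^2\lesssim\int_B|\nabla^2v|^2.
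\]
Let $F^r$ be the $r$-neighborhood of $F$. Take $\chi_r$ equal to $1$ on $F^r$ and supported in $F^{2r}$, with $|\nabla^j\chi_r|\lesssim r^{-j}$. Cover $F^{2r}$ by balls as above with bounded overlap. Then
\[
\|\chi_rv\|_{H^2}^2\lesssim\int_{F^{3r}}|\nabla^2v|^2\longrightarrow\int_F|\nabla^2v|^2=0.
\]
The function $w+\chi_rv$ equals $G$ on $F^r$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

\emph{Step 1: an exact identity.} Let $\Gamma_n=\{z_1,\dots,z_\ell\}$. By (\ref{eq:rep}), $G_{n,z}(y)=\int g_{n,y}g_{n,z}\,d\mu_n$. If $n\e^4\to\infty$, Lemma~\ref{lem:green}(a) therefore gives
\begin{equation}\label{eq:gram}
G_{n,z}(y)=n\e^4\big(\one_{y=z}+o(1)\big)\quad\text{uniformly in }y,z.
\end{equation}
Hence there are weights $\alpha_i\to1/\ell$ with sum $1$ such that $G_n=\sum_i\alpha_iG_{n,z_i}$ is constant on $\Gamma_n$. For $\ell=1$ this is trivial and needs no condition on $\e$.

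Put $g_n=\cL_nG_n$ and $\gamma_n=\|g_n\|_2^2$. By Lemma~\ref{lem:green}(b), $G_n\to G$ in $L^1$ and $g_n\to g$ in $L^2_{\rm loc}(M\setminus Z)$. Let $J_n(w)=\|\cL_nw\|_2^2+2\bar w$. If $v$ takes a common value $t$ on $\Gamma_n$, then (\ref{eq:rep}) gives
\begin{equation}\label{eq:id}
J_n(G_n-v)=\gamma_n+\|\cL_nv\|_2^2-2t.
\end{equation}
Minimize first for fixed $t$, and then over $t$. For $\Gamma_n\subset S\subsetneq V_n$ this yields
\begin{equation}\label{eq:dual}
\gamma_n-\frac{n\e^4}{E_n(S)}=\min\{J_n(w):\ w=G_n\text{ off }S,\ w\text{ constant on }\Gamma_n\}.
\end{equation}
For $S=S_n$ the minimum is attained at $w_n=G_n-v_n$, where $v_n=n\e^4\bx_n/E_n(S_n)$.

\emph{Step 2: upper bound.} Problem (\ref{eq:P}) is feasible, since $G$ can be cut off near $Z$. We claim that $\limsup J_n(w_n)\le J(w)$ for every admissible $w$. By Lemma~\ref{lem:dense} we may assume that $w=G$ near $\overline O$, where $O'\Subset O\Subset M\setminus Z$ are open and $\mu(O')>1-m$.

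Approximate $w$ by $u_n$ as in Lemma~\ref{lem:basic}(c). Then $[G_n-u_n]_O\to0$. Lemma~\ref{lem:ext} gives $e_n$ equal to $G_n-u_n$ on $\overline{O'}$, with $\|e_n\|_2+\|\cL_ne_n\|_2\to0$. So $w_n'=u_n+e_n$ equals $G_n$ on $O'$, while $w_n'\to w$ and $\cL_nw_n'\to\cL w$ in $L^2$.

If $\ell>1$, we also reset $w_n'$ to $0$ on $\Gamma_n$. To see that this is harmless, let $z\in\Gamma_n$. The functions $g_{n,z}/\sqrt{n\e^4}$ are bounded in $L^2$ and tend to $0$ in $L^1$, so they tend weakly to $0$ in $L^2$. By (\ref{eq:rep}), $w_n'(z)=o(\sqrt{n\e^4})$. Since $\|\one_z\|_2+\|\cL_n\one_z\|_2\lesssim1/\sqrt{n\e^4}$, both convergences are preserved.

The set $F=M\setminus O'$ is a closed neighborhood of $Z$ with $\mu(F)<m$. As $S_n$ is competitive, (\ref{eq:dual}) gives $J_n(w_n)\le J_n(w_n')\to J(w)$.

\emph{Step 3: compactness and lower bound.} We have $w_n=G_n$ on a set of measure at least $(1-m)/2$. Hence
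\begin{equation}\label{eq:coer}
|\bar w_n|\lesssim\|G_n\|_1+\|w_n-\bar w_n\|_1\lesssim1+\|\cL_nw_n\|_2.
\end{equation}
By Step 2, $\|\cL_nw_n\|_2$ and $\bar w_n$ are therefore bounded. By Lemma~\ref{lem:basic}(c), along a subsequence $w_n\to w\in H^2$ with $J(w)\le\liminf J_n(w_n)$. We may assume that $v_n\to G-w$ in $L^1$ and almost everywhere. With $\Omega=\{w\ne G\}$, it follows that
\begin{equation}\label{eq:in}
\mu(\Omega\setminus\supp\bx_n)\to0.
\end{equation}
In particular $\mu(\Omega)\le m$. So $w$ is admissible, and it is a minimizer by Step 2.

\emph{Step 4: the budget is exhausted.} Suppose a minimizer $w$ had $\mu(\Omega)<m$. Then $w+t\varphi$ is admissible for all real $t$ and all smooth $\varphi$ with sufficiently small support. Hence $\int\cL w\,\cL\varphi\,d\mu+\bar\varphi=0$. Summing over a partition of unity gives $1=0$. This proves (i).

Now $\supp\bx_n\subset S_n$ and $\limsup\mu(S_n)\le m=\mu(\Omega)$. Together with (\ref{eq:in}), this proves (ii).

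\emph{Step 5: collapse of the values.} Let $n\e^4\to\infty$. By (\ref{eq:gram}), $\gamma_n\sim n\e^4/\ell$. Since $J_n(w_n)$ is bounded, (\ref{eq:dual}) gives $E_n(S_n)\to\ell$. Uniformly in $y\notin\Gamma_n$, we have $G_n(y)=o(n\e^4)$ by (\ref{eq:gram}), and $w_n(y)=O(\sqrt{n\e^4})$ by (\ref{eq:rep}). So $v_n(y)=o(n\e^4)$, which proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:alg}}

Let $F$ be a closed neighborhood of $Z$ with $\mu(F)<m$. Some closed neighborhood $F'$ of $F$ also has mass less than $m$. For large $n$ we have $\Gamma_n\subset F$ and $|F'\cap V_n|\le s_n$. This proves the first claim.

Every point of $M$ is within $o(\e)$ of a vertex. Hence $\dist(x,y)\lesssim\e\,\mathrm{hop}(x,y)\lesssim\dist(x,y)+\e$. Let $N=\lfloor\log_2n\rfloor$, and let $R$ be the largest hop distance from a vertex to the landmarks. The landmarks and a farthest vertex are pairwise at least $R$ hops apart. Two of these points are at distance $O(N^{-1/d})$, so $\e R\to0$. Thus the diameters of the groups tend to $0$.

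For large $n$, the union $S$ of the groups meeting $F$ lies in $F'$. It is therefore among the at most $2^N\le n$ candidates, and $E_n(S)\le E_n(F\cap V_n)$. \qed

\subsection{Proof of Theorem~\ref{thm:cap}}

Multiplying $\cL$ by a constant only rescales $G$, $w$ and $J$, so let $\cL=-\Delta$. Integrals are taken in $\mu$. Write $\psi^*$ for the symmetric decreasing rearrangement about $z$ of a function $0\le\psi\in H^1$. We use the P\'olya--Szeg\H o inequality $\int|\nabla\psi^*|^2\le\int|\nabla\psi|^2$ and its equality case on the sphere \cite{BZ}: if equality holds and $\nabla\psi^*\ne0$ almost everywhere on $\{0<\psi^*<\operatorname{ess\,sup}\psi\}$, then $\psi$ is a rotation of $\psi^*$. Step 2 is a signed form of Talenti's comparison \cite{Ta}; see \cite{ABLL} for related results on clamped plates.

\emph{Step 1: spreading the load.} Let $w$ be a minimizer and $v=G-w$. Take $w_j,F_j$ from Lemma~\ref{lem:dense}. Let $\nu_j$ be uniform on $B(z,r_j)$, with potentials $g_j,G_j$ given by (\ref{eq:pot}). As $r_j\to0$, these tend to $g,G$ in $L^1$, and smoothly away from $z$.

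Add $\zeta_j(G_j-G)$ to $w_j$, where $\zeta_j$ is smooth, equals $1$ on $F_j$ and vanishes near $z$. If $r_j\to0$ fast enough, we still have $w_j\to w$ in $H^2$. Now $v_j=G_j-w_j$ lies in $H^2$ and vanishes outside a set $\Omega_j$ of mass $m$. As in (\ref{eq:id}),
\begin{equation}\label{eq:idc}
J(G_j-u)=\|g_j\|_2^2+\|\Delta u\|_2^2-2\int u\,d\nu_j\qquad(u\in H^2).
\end{equation}

\emph{Step 2: comparison.} The function $f_j=-\Delta v_j$ has mean zero and vanishes almost everywhere off $\Omega_j$. Rearrange $f_j|_{\Omega_j}$, with its signs, into a radially nonincreasing function $f_j^\star$ on $B$, and extend it by zero. Solve $-\Delta V_j=f_j^\star$.

The integral of $f_j^\star$ over the cap of mass $s$ is concave in $s\in[0,m]$, and it vanishes at $s=0$ and for $s\ge m$. So $V_j$ is radially nonincreasing and constant off $B$. We take this constant to be $0$. For $\psi=\min\{(v_j-t)^+,t'\}$ with $t\ge0$ and $t'>0$, the P\'olya--Szeg\H o and Hardy--Littlewood inequalities give
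\begin{equation}\label{eq:tal}
\int|\nabla\psi^*|^2\le\int|\nabla\psi|^2=\int f_j\psi\le\int f_j^\star\psi^*=\int\nabla V_j\cdot\nabla\psi^*.
\end{equation}
Let $u_j=(v_j^+)^*$. Since $t$ and $t'$ are arbitrary, $|\nabla u_j|\le|\nabla V_j|$ almost everywhere. So $V_j-u_j$ is nonnegative and radially nonincreasing. Also $\int v_j\,d\nu_j\le\int u_j\,d\nu_j$ and $\|f_j^\star\|_2=\|f_j\|_2$. With $W_j=G_j-V_j$, identity (\ref{eq:idc}) therefore gives
\begin{equation}\label{eq:gap}
0\le V_j-u_j\le\int(V_j-v_j)\,d\nu_j=\tfrac12\big(J(w_j)-J(W_j)\big)\qquad\text{off }B(z,r_j).
\end{equation}

\emph{Step 3: the limit.} We have $J(W_j)\le J(w_j)$, and $W_j=G_j$ off $B$. As in (\ref{eq:coer}), $W_j$ is bounded in $H^2$. Pass to a subsequence with weak limit $W$. Then $W$ is admissible and $J(W)\le\liminf J(W_j)\le J(w)$. So $W$ is a minimizer, and the right side of (\ref{eq:gap}) tends to $0$. Hence $V=G-W$ equals $(v^+)^*$. By Theorem~\ref{thm:limit}(i), $\{V\ne0\}=B$. Thus $\mu(\{v>0\})=m$, so $v\ge0$ and $v^*=V$.

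The integral of $-\Delta V$ over the cap of mass $s$ is concave on $[0,m]$, as a limit of concave functions. It vanishes at both ends but not identically. So $\nabla V\ne0$ in $B\setminus\{z\}$.

Take $t=0$ and $t'<\operatorname{ess\,sup}V$ in (\ref{eq:tal}). In $f_j^\star=g_j+\Delta W_j$, the first term converges in $L^1$ and the second weakly in $L^2$. Lower semicontinuity gives
\[
\int|\nabla\min(v,t')|^2\le\int(-\Delta V)\min(V,t')=\int|\nabla\min(V,t')|^2.
\]
By the equality case, each $\min(v,t')$ is a rotation of $\min(V,t')$. These functions share the support $\{v>0\}$, and hence share a center. So $v$ is a rotation of $V$.

It remains to locate the center. If $d\ge4$, then $z$ is the only point near which $\Delta v$ fails to be square integrable, and the same holds for $\Delta V$. If $d\le3$, then (\ref{eq:idc}) holds for the load $\delta_z$ itself and gives $v(z)=V(z)$, while $V$ attains its maximum only at $z$. In both cases $v=V$. \qed

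\subsection{Proof of Theorem~\ref{thm:rec}}

In this proof, implicit constants depend only on the data allowed for $c_0$. Write $\phi=\phi(C,m)$. We may assume that $\kappa\phi$ is below a small constant, since otherwise the bound is trivial. Then $\phi$ is small too, because $\kappa\ge1$.

\emph{Step 1: localizing the singularity.} Let $\cL^*$ be the adjoint of $\cL$ in $L^2(\mu)$, and identify densities with measures through $\mu$. Then $\cL^*\cL G=\nu-1$. Fix a smooth domain $C'$ with $F\subset C'\Subset C$. Solve $\cL^*\cL U_0=\nu$ in $C'$ with clamped boundary conditions. Let $U$ be $U_0$ times a fixed cutoff in $C_c^\infty(C')$ that equals $1$ near $F$. Then
\[
\cL^*\cL U=\nu-\beta,\qquad\beta\in C_c^\infty(C),\qquad\int\beta\,d\mu=1,\qquad\|U\|_1+\|\beta\|_\infty\lesssim1.
\]
The function $G-U$ is smooth, and $\cL^*\cL(G-U)=\beta-1$. Substituting $w=G-U-r$ turns (\ref{eq:P}), up to an additive constant, into the problem of minimizing
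\[
I(r)=\|\cL r\|_2^2-2\int\beta r\,d\mu\quad\text{over }r\in H^2\text{ with }\mu(\{U+r\ne0\})\le m.
\]

\emph{Step 2: an oscillation bound.} If $r\in H^2(M)$ has median $b$ on $C$, then
\begin{equation}\label{eq:osc}
\|r-b\|_{L^1(C)}\lesssim\|q\cL r\|_1.
\end{equation}
This is Stampacchia's truncation argument. Put $\Theta=\|q\cL r\|_1$ and $r_t=\min\{(r-b)^+,t\}$. Then $\cD(r_t)=\int r_t\,q\cL r\,d\mu\le t\Theta$, and $r_t$ vanishes on half of $C$. The Sobolev inequality on $C$ with exponent $2\sigma$, where $\sigma=d/(d-1)$, gives
\[
\mu(C\cap\{r-b\ge t\})\lesssim\min\{1,(\Theta/t)^\sigma\}.
\]
Integrate in $t$, and repeat for $-r$.

\emph{Step 3: a competitor.} We use the continuum analogue of flow diffusion \cite{FWY}. Let $f=\one_C/\mu(C)-1/m$, and let $u$ minimize $\frac12\cD(u)-\int fu\,d\mu$ over nonnegative $u\in H^1$. This functional is coercive because $\bar f<0$. By the regularity theory of the obstacle problem \cite[Ch.~IV]{KS},
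\[
u\in H^2,\qquad q\cL u=f\one_{\{u>0\}}\ge f\quad\text{almost everywhere}.
\]
Since $f>0$ on $C$, we have $u>0$ almost everywhere on $C$. Integrating the equation gives $\mu(\{u>0\})=m$. So every multiple of $u$ is admissible for $I$.

The minimum in the obstacle problem equals $-\frac12\int fu\,d\mu$. Each $\chi$ in the definition of $\phi$ has $\int f\chi\,d\mu=1-\bar\chi/m\ge m-\bar\chi$. Comparing $u$ with multiples of $\chi$ gives
\[
\frac1{\mu(C)}\int_Cu\,d\mu\ge\int fu\,d\mu\ge\frac1\phi.
\]
As $\|q\cL u\|_1\le2$, (\ref{eq:osc}) yields $\int\beta u\,d\mu\ge1/\phi-O(1)\ge1/(2\phi)$. Also $\|\cL u\|_2\le\|1/q\|_2/\mu(C)$. Optimizing over multiples of $u$, we obtain
\[
\min I\le-R^2,\qquad\text{where } R=\frac{\mu(C)\,Q}{2\kappa\phi}\ \text{ and }\ Q=\|q\|_2\ge\|q\|_{L^2(C)}\gtrsim1.
\]

\emph{Step 4: conclusion.} Let $r$ minimize $I$, with median $b$ on $C$, and put $N=\|\cL r\|_2$. By (\ref{eq:osc}), $\|r-b\|_{L^1(C)}\lesssim QN$. Hence
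\[
N^2+R^2\le2\int\beta r\,d\mu\le2b+O(QN).
\]
Since $Q/R$ is small, $b\ge(N^2+R^2)/4$. On $C\setminus\Omega$ we have $U+r=0$. Therefore
\[
\mu(C\setminus\Omega)\le\frac{\|U+r-b\|_{L^1(C)}}{b}\lesssim\frac{Q^2+QN}{N^2+R^2}\lesssim\frac QR\lesssim\kappa\phi.
\]
Finally, $\mu(\Omega\triangle C)=m-\mu(C)+2\mu(C\setminus\Omega)$ and $\mu(\partial C)=0$. The bound for $S_n$ now follows from Theorem~\ref{thm:limit}(ii). \qed

\subsection{Proof of Theorem~\ref{thm:uns}}

Suppose the test fails for pairs $z_n\in F_i$, $z_n'\in F_j$ along a subsequence. By compactness and Theorem~\ref{thm:limit}, we may assume that $i$ and $j$ are fixed, that both seeds converge, and that $S_n(z_n)$ and $S_n(z_n')$ converge to optimal shapes $\Omega$ and $\Omega'$. Then $|S_n(z_n)\cap S_n(z_n')|/n\to\mu(\Omega\cap\Omega')$.

Put $e_i=c_i\kappa\,\phi(C_i,m)$. By Theorem~\ref{thm:rec}, $\mu(C_i\setminus\Omega)\le e_i$. Hence $\mu(\Omega\setminus C_i)\le m-\mu(C_i)+e_i<m/4$. The same bounds hold for $\Omega'$ and $C_j$.

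If $i=j$, then $\mu(\Omega\cap\Omega')\ge\mu(C_i)-2e_i>m/2$. If $i\ne j$, then $\Omega\cap\Omega'\subset(\Omega\setminus C_i)\cup(\Omega'\setminus C_j)$, which has mass less than $m/2$. In both cases the test is correct for large $n$, a contradiction. \qed

\end{document}
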